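# SECOND ORDER OPTIMALITY CONDITIONS FOR SMOOTH HOMOGENIZED DESIGNS IN THE PLANE: CONJUGATE POINTS ALONG THE LAMINAE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxed problem of mixing two isotropic conductors in a simply connected planar domain. The cost and finitely many constraints are integrals of the state and the volume fraction; neither self-adjointness nor a regularizing term is assumed. Where an extremal design is a smooth laminate, we attach an explicit Sturm–Liouville form to each lamina. Under a linear independence condition on the constraints, local optimality makes these forms nonnegative. Suppose, in addition, that the whole composite zone is smooth, stays away from the boundary, and satisfies two nondegeneracy conditions. Then uniform positivity of these forms, together with strict positivity of the second variation on a completed critical cone, is necessary and sufficient for quadratic growth in a weak norm. In this case, growth among uniformly close designs is equivalent to growth among all microstructures with nearby states.

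**Key words.** second order conditions, optimal design, homogenization, Jacobi condition, state constraints

**AMS subject classifications.** 49K20, 49J45, 35B27

## 1. Introduction

Our aim is to decide when a composite that satisfies the first order conditions of the homogenization method is a local solution of the design problem. The answer involves the Lagrangian function and a family of ordinary differential equations, one for each layer of the composite.

The starting point is a theorem of Casas and Mateos [5] on semilinear elliptic problems with finitely many state constraints. They split coercivity of the second variation into two conditions. One is strict positivity on the critical cone. The other is a pointwise inequality for the second derivative of the Hamiltonian, which controls the variations that converge weakly to zero. Bayen, Bonnans, and Silva [3] later characterized quadratic growth for strong solutions. Both arguments use the compactness of the linearized control-to-state map.

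This compactness is lost when the control acts in the principal part. Aßmann and Rösch [2] obtain sufficient conditions with a regularization in $H^s$, $s>0$. Lou and Yong [14] give second order necessary conditions for unrelaxed controls at which the maximum principle is singular. In general, however, the unregularized problem has only relaxed solutions, which contain fine laminates; see Murat and Tartar [15], Tartar [17], Allaire [1], and Casado-Díaz [4]. Apart from cases that reduce to convex problems, we know of no sufficient conditions for such solutions. The sufficiency theorem of Grabovsky and Mengesha [10] requires a strictness that a relaxed integrand lacks in the direction of lamination. The conditions of [5] do not carry over either: the Hessian of the Hamiltonian is automatically nonnegative in a composite zone, and the second variation is never coercive in $L^2$.

We find the condition that replaces the Hamiltonian inequality, and it is not pointwise. Material can be exchanged between neighboring layers at a second order cost given by a Sturm–Liouville form along the layer. Theorem 4.1 shows that this form must be nonnegative on every smooth patch of a composite zone. Theorem 5.3 shows that its uniform positivity, with strict positivity of the second variation, gives optimality against every microstructure whose state is close. Theorem 5.4 shows that there is no gap for quadratic growth.

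All results concern two isotropic phases and one linear state equation in the plane. Smoothness of the extremal is assumed, not proved, and the necessary conditions require linearly independent constraints. Sufficiency also requires a composite zone inside the domain, surrounded by pure phases with a nondegenerate switching function. The equivalence needs a further condition on laminae that graze the boundary of the zone. Sharp interfaces between the pure phases are not covered by the last two results.

Several tools are borrowed. Stream functions and null Lagrangians are classical in optimal design [12], [16], [17]. Measuring growth by a primitive of the control follows the theory of singular extremals of Goh [9] and Dmitruk [7]. Defect measures are used as in Lions [13]. The oscillating variations of section 4 resemble the ballooning modes of plasma physics [6].

Section 2 states the problem and an exact increment formula. Section 3 studies the second variation of the Lagrangian. Section 4 derives the condition on the laminae, and section 5 proves sufficiency and the equivalence and gives an example.

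## 2. The control problem

Let $\Omega\subset\mathbb R^2$ be a bounded, simply connected Lipschitz domain with boundary $\Gamma$. We write $v^\perp=(-v_2,v_1)$ and $v\wedge w=v^\perp\cdot w$, and $\|\cdot\|$ is the norm of $L^2(\Omega)$. Given conductivities $0<a_0<a_1$, put

$$a^+(u)=(1-u)a_0+ua_1,\qquad \frac1{a^-(u)}=\frac{1-u}{a_0}+\frac u{a_1}.$$

A *design* is a measurable pair $(u,A)$, where $0\le u\le1$ and $A$ is symmetric with eigenvalues in $[a^-(u),a^+(u)]$. It is *classical* if $u\in\{0,1\}$ a.e. At a point, it is a *laminate along* the unit vector $t$ if $A=a^+(u)\,t\otimes t+a^-(u)\,t^\perp\otimes t^\perp$. Its state $y$ and flux $\sigma=A\nabla y$ are defined by

$$-\operatorname{div}(A\nabla y)=f\ \text{ in }\Omega,\qquad y=g\ \text{ on }\Gamma. \tag{2.1}$$

With $G_j(u,A)=\int_\Omega [L_j(x,y)+\kappa_j(x)u]\,dx$, we consider

$$(\mathbf P)\qquad \min J=G_0,\qquad G_j=0\ \ (1\le j\le N_e),\qquad G_j\le0\ \ (N_e<j\le N).$$

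**(A1)** $f\in L^2(\Omega)$, and $g$ and $\kappa_j$ are Lipschitz on $\bar\Omega$. Each $L_j$ is measurable in $x$ and $C^2$ in $y$, with $L_j(\cdot,0)\in L^1(\Omega)$, $\partial_yL_j(\cdot,0)\in L^2(\Omega)$, and $\partial_y^2L_j\in C(\bar\Omega\times\mathbb R)$.

We use three known facts.

**(F1)** For some $p>2$, the operators $-\operatorname{div}(A\nabla\cdot):W_0^{1,p}(\Omega)\to W^{-1,p}(\Omega)$ have uniformly bounded inverses [11]. Hence the states are bounded in $W^{1,p}(\Omega)$ and depend smoothly on $A\in L^\infty$.

**(F2)** For every design there are classical designs with $u_k\rightharpoonup u$ weakly$^*$ in $L^\infty$, $y_k\rightharpoonup y$ in $H^1$, and $\sigma_k\rightharpoonup\sigma$ in $L^2$; see [15], [17].

**(F3)** If $\tau$ is a Lipschitz vector field and $v,\ \tau\cdot\nabla v\in L^2_{loc}$, then $\tau\cdot\nabla v_\varepsilon\to\tau\cdot\nabla v$ in $L^2_{loc}$ for any mollification $v_\varepsilon$ (Friedrichs' lemma [8]). The convergence is locally uniform if $\tau$ is $C^1$ and $v$, $\tau\cdot\nabla v$ are continuous.

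Fix a feasible design $(\bar u,\bar A)$, with state $\bar y$, flux $\bar\sigma$, and cost $\bar J$. Let $I_0=\{j\ge1:G_j(\bar u,\bar A)=0\}$. Take multipliers with $\lambda_0=1$, $\lambda_j\ge0$ for $j>N_e$, and $\lambda_j=0$ for inactive constraints. Set $\mathcal L=\sum\lambda_jG_j$, $L=\sum\lambda_jL_j$, $\kappa=\sum\lambda_j\kappa_j$, and $\bar L_{yy}=\partial_y^2L(\cdot,\bar y)$. The adjoint state $\bar\varphi\in H_0^1(\Omega)$ solves $-\operatorname{div}(\bar A\nabla\bar\varphi)=\partial_yL(x,\bar y)$. We put

$$E=\nabla\bar y,\qquad P=\nabla\bar\varphi,\qquad m_\pm=\tfrac12(|E||P|\pm E\cdot P),$$

$$d=\kappa-(a_1-a_0)\Big(m_+-\frac{a^-(\bar u)^2}{a_0a_1}\,m_-\Big).$$

Where $E$ and $P$ do not vanish, there is a unit vector $\tau$, unique up to sign, such that

$$P=\theta\,(E_\tau\tau-E_nn),\qquad n=\tau^\perp,\qquad\theta=|P|/|E|. \tag{2.2}$$

The subscripts $\tau,n$ denote components, and $\partial_\tau,\partial_n$ denote directional derivatives. We call $(\bar u,\bar A)$ an *extremal* if it is a laminate along $\tau$ at almost all these points and

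$$d(x)\,(v-\bar u(x))\ge0\quad\text{for all }v\in[0,1]\text{ and a.e. }x\in\Omega. \tag{2.3}$$

These are the first order conditions of the homogenization method [15], [1, Chapter 3], associated with the Hamiltonian $\kappa u-AE\cdot P$. Define also

$$b=(b_z,b_\psi)=(a_1-a_0)\Big(-\frac{\bar\sigma_n}{a_0a_1},\,E_\tau\Big),\qquad B_i=\operatorname{diag}(a_i,1/a_i),\quad i=0,1.$$

Throughout the paper, $(\bar u,\bar A)$ is an extremal, and (A1) and the following assumption hold.

**(A2)** $Z\subset\Omega$ is the closure of a nonempty Lipschitz open set $Z^\circ$. The restriction of $\bar u$ to $Z$ is continuous, and $0<\bar u<1$ in $Z^\circ$. There is a Lipschitz open set $O$, with $Z\subset O\Subset\Omega$, in which $E,P\ne0$ a.e. For a suitable choice of sign, $\tau$, $\theta$, and $b$ are Lipschitz on $\bar O$, with $\theta>0$ and $b\ne0$. On $Z$ they coincide with functions of class $C^1(\mathbb R^2)$.

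Derivatives on $Z$ are those of these $C^1$ functions. By (2.3), $d=0$ a.e. on $Z$. A *lamina arc* is a solution $x:[0,T]\to Z$ of $x'=\tau(x)$. We fix $\rho\in C_c^\infty(O)$ with $0\le\rho\le1$ and $\rho=1$ near $Z$.

*Remark* 2.1. Assumption (A2) is local, so $Z$ may be a small smooth patch of a larger composite zone. Only in section 5 will $Z$ be the whole zone.

We compare a design with the extremal through

$$U=(z,\psi),\qquad z=y-\bar y,\qquad\nabla\psi=(\sigma-\bar\sigma)^\perp,\qquad\int_\Omega\psi\,dx=0.$$

Then $\det\nabla U=\nabla z\cdot(\sigma-\bar\sigma)$. Since $\sigma-\bar\sigma$ is divergence free, every Lipschitz function $\zeta$ satisfies

$$-\int_\Omega\zeta\det\nabla U\,dx=\int_\Omega z\,\nabla\zeta\cdot(\sigma-\bar\sigma)\,dx. \tag{2.4}$$

The adjoint equation and (F1) give, as $\|z\|\to0$,

$$\mathcal L(u,A)-\bar J=\int_\Omega\big(\mathcal N+\tfrac12\bar L_{yy}z^2\big)dx+o(\|z\|^2),\qquad \mathcal N=\kappa(u-\bar u)+P\cdot(\bar A\nabla y-\sigma). \tag{2.5}$$

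For quantities indexed by the phases, we write $\langle X\rangle_u=(1-u)X_0+uX_1$ and $\langle X\rangle=\langle X\rangle_{\bar u}$.

**LEMMA 2.2.** *At almost every point of $O$ where $(u,A)$ is a laminate along $t=\cos\gamma\,\tau+\sin\gamma\,n$, $|\gamma|<\pi/2$, there are $R_0,R_1\in\mathbb R^2$ such that*

$$\partial_\tau U=\langle R\rangle_u,\qquad\partial_nU=(u-\bar u)b+\langle BR\rangle_u^\perp, \tag{2.6}$$

$$R_0-R_1=\tan\gamma\,\big(b+(B_1R_1-B_0R_0)^\perp\big), \tag{2.7}$$

$$\mathcal N=d\,(u-\bar u)+\theta\big(\langle BR\cdot R\rangle_u-\det\nabla U\big). \tag{2.8}$$

*For a classical design, (2.6) and (2.8) hold with $R_0=R_1=\partial_\tau U$.*

*Proof.* Define the gradients $g_i$ in the two phases by $g_i\cdot t=\nabla y\cdot t$ and $a_ig_i\cdot t^\perp=\sigma\cdot t^\perp$. Then $\nabla y=\langle g\rangle_u$ and $\sigma=\langle ag\rangle_u$. Let $F_i$ be the matrix with rows $g_i-E$ and $(a_ig_i-\bar\sigma)^\perp$. We have $\nabla U=\langle F\rangle_u$ and $F_0t=F_1t$. In particular, $\det\nabla U=\langle\det F\rangle_u$.

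Put $R_i=F_i\tau=(r,r')$, so that $g_i\cdot\tau=E_\tau+r$ and $a_ig_i\cdot n=\bar\sigma_n-r'$. Since $a^+$ and $1/a^-$ are affine,

$$F_in=\big((i-\bar u)b_z-r'/a_i,\ (i-\bar u)b_\psi+a_ir\big)=(i-\bar u)b+(B_iR_i)^\perp .$$

This gives (2.6), (2.7), and $\det F_i=(i-\bar u)R_i\wedge b+B_iR_i\cdot R_i$. From (2.2) we get $d=\kappa-\theta(b_\psi E_\tau+b_z\bar\sigma_n)$ and

$$P\cdot(\bar A-a_i)g_i=-\theta(i-\bar u)\big[b_\psi(E_\tau+r)+b_z(\bar\sigma_n-r')\big]=(i-\bar u)(d-\kappa-\theta R_i\wedge b).$$

Averaging over $i$ yields (2.8). A classical design is a laminate along $\tau$, and only one $R_i$ enters its averages. $\square$

## 3. The second variation of the Lagrangian

Let $\mathcal X$ be the space of pairs $w=(h,\gamma)$ of bounded measurable functions with compact support in $Z^\circ$. For small $s$, the *design generated by* $sw$ has volume fraction $\bar u+sh$. It is a laminate along $\cos(s\gamma)\tau+\sin(s\gamma)n$ in $Z$, and it is unchanged outside $Z$.

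The linearization of (2.6)–(2.7) is the following system for $U=(z,\psi)\in H_0^1(\Omega)\times H^1(\Omega)$, with $\int_\Omega\psi=0$:

$$\begin{cases}\nabla\psi=(\bar A\nabla z)^\perp&\text{in }\Omega\setminus Z,\\ \partial_nU=hb+\langle BR\rangle^\perp&\text{in }O,\end{cases} \tag{3.1}$$

where

$$R_0=\partial_\tau U+\bar u\gamma b,\qquad R_1=\partial_\tau U-(1-\bar u)\gamma b. \tag{3.2}$$

The two equations agree in $O\setminus Z$. Together they say that $\nabla\psi=(\bar A\nabla z+F)^\perp$, with $|F|\le C(|h|+\bar u(1-\bar u)|\gamma|)$. By the Lax–Milgram theorem there is a unique solution, and

$$\|U\|_{H^1(\Omega)}\le C\|F\|. \tag{3.3}$$

We define

$$G_j'w=\int_\Omega\big(\partial_yL_j(x,\bar y)z+\kappa_jh\big)dx,$$

$$Q(w)=\frac12\int_\Omega\bar L_{yy}z^2dx+\int_O\rho\theta\big(\langle BR\cdot R\rangle-\det\nabla U\big)dx.$$

The last integrand vanishes outside $Z$. A direction $w$ is *critical* if $G_j'w=0$ for $1\le j\le N_e$ and $G_j'w\le0$ for all $j\in I_0\cup\{0\}$. As in [5], the necessary conditions use the regularity assumption

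$$\text{there exist }w^j\in\mathcal X\text{ with }G_i'w^j=\delta_{ij},\qquad i,j\in I_0. \tag{3.4}$$

It always holds when the only constraint is on the volume.

**THEOREM 3.1.** *Assume (3.4). Suppose that, for some $\mu\ge0$ and $\varepsilon>0$,*

$$J(u,A)\ge\bar J+\mu\|U\|^2\quad\text{for all feasible designs with }\|u-\bar u\|_\infty+\|A-\bar A\|_\infty<\varepsilon. \tag{3.5}$$

*Then*

$$Q(w)\ge\mu\|U\|^2\quad\text{for all critical }w\in\mathcal X. \tag{3.6}$$

*Proof.* Let $w\in\mathcal X$, and consider the designs generated by $sw+\sum_{j\in I_0} c_j(s)w^j$, where $c(s)=o(s)$. By (F1), their functions $U$, divided by $s$, converge in $H^1$. By (2.6)–(2.7), their vectors $R_i$, divided by $s$, converge in $L^2$, and the limits satisfy (3.1)–(3.2). Since $d\,(u-\bar u)=0$, formulas (2.5) and (2.8) give

$$\mathcal L=\bar J+s^2Q(w)+o(s^2).$$

In particular, $\sum\lambda_jG_j'w=0$. If $w$ is critical, no term of this sum is positive, so all vanish.

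By (3.4) and the implicit function theorem, we can choose $c(s)=o(s)$ so that $G_j=sG_j'w$ for $j\in I_0$. For small $s>0$, these designs are feasible and $J=\mathcal L$. Now divide (3.5) by $s^2$. $\square$

We next determine the natural domain of $Q$. Put $e=(e_z,e_\psi)=b/|b|$ and $\omega=e_z\nabla e_\psi-e_\psi\nabla e_z$. Locally, $\omega$ is the gradient of the angle of $e$. In $O$ we write $U=\xi e+\eta e^\perp$, so that

$$\nabla U=e\otimes(\nabla\xi-\eta\omega)+e^\perp\otimes(\nabla\eta+\xi\omega).$$

The second equation of (3.1) splits into

$$|b|h=\partial_n\xi-\omega_n\eta+e^\perp\cdot\langle BR\rangle, \tag{3.7}$$

$$\partial_n\eta+\omega_n\xi=e\cdot\langle BR\rangle. \tag{3.8}$$

Moreover, $\det\nabla U=\operatorname{curl}(\xi\nabla\eta+\frac12|U|^2\omega)$. Hence, for $U\in H^1(O)^2$,

$$-\int_O\rho\theta\det\nabla U\,dx=\mathcal D(U):=\int_O\nabla(\rho\theta)\wedge\big(\xi\nabla\eta+\tfrac12|U|^2\omega\big)dx.$$

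The derivative $\partial_n\xi$ does not occur in $\mathcal D$. We therefore let $\mathcal H$ be the space of pairs $w=(U,\gamma)$, with $U\in L^2(\Omega)^2$ and $\gamma$ measurable and zero outside $Z^\circ$, such that:

**(H1)** $U\in H^1(\Omega\setminus Z)^2$, $z=0$ on $\Gamma$, $\int_\Omega\psi=0$, and $\nabla\psi=(\bar A\nabla z)^\perp$ in $\Omega\setminus Z$;

**(H2)** $\partial_\tau U\in L^2(O)^2$, $\eta\in H^1(O)$, and the vectors (3.2) satisfy (3.8) and $\langle|R|^2\rangle\in L^1(O)$.

This is a Hilbert space under

$$\|w\|_{\mathcal H}^2=\|U\|^2+\int_{\Omega\setminus Z}|\nabla U|^2dx+\int_Z\big(|\partial_\tau U|^2+\bar u(1-\bar u)|b|^2\gamma^2\big)dx,$$

and the norm controls $\|\eta\|_{H^1(O)}$. Through (3.1), we regard $\mathcal X$ as a subspace of $\mathcal H$. The forms $Q$ and $G_j'$ extend continuously to $\mathcal H$ by

$$Q(w)=\frac12\int_\Omega\bar L_{yy}z^2dx+\int_O\rho\theta\langle BR\cdot R\rangle dx+\mathcal D(U), \tag{3.9}$$

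$$G_j'w=\int_\Omega\partial_yL_j(x,\bar y)z\,dx+\int_O\Big[\frac{\rho\kappa_j}{|b|}\big(e^\perp\cdot\langle BR\rangle-\omega_n\eta\big)-\xi\operatorname{div}\frac{\rho\kappa_jn}{|b|}\Big]dx. \tag{3.10}$$

Critical elements of $\mathcal H$ are defined as before.

**PROPOSITION 3.2.** *$\mathcal X$ is dense in $\mathcal H$. If (3.4) holds, then (3.6) extends to all critical $w\in\mathcal H$.*

*Proof.* Given $(U,\gamma)\in\mathcal H$, extend $\xi|_{O\setminus Z}$ to $\xi^*\in H^1(O)$. Then $\xi-\xi^*$ vanishes outside $Z$, and its derivative along $\tau$ is in $L^2(O)$. Split it by a partition of unity. Mollify each boundary piece with a kernel supported in a cone pointing into $Z^\circ$, and mollify the interior piece as usual. By (F3), we obtain $\chi_k\in C_c^\infty(Z^\circ)$ such that $\chi_k\to\xi-\xi^*$ and $\partial_\tau\chi_k\to\partial_\tau(\xi-\xi^*)$ in $L^2$.

Let $\tilde U_k=(\xi^*+\chi_k)e+\eta e^\perp$ in $O$ and $\tilde U_k=U$ elsewhere. Then $\tilde U_k\in H^1(\Omega)^2$, and $(\tilde U_k,\gamma)$ satisfies (3.8) with an error tending to zero in $L^2$. Define $h_k\in L^2$ by (3.7); it vanishes outside $Z$. By (3.3), the solution of (3.1) for $(h_k,\gamma)$ differs from $\tilde U_k$ by $o(1)$ in $H^1$. Truncating the values and supports of $h_k$ and $\gamma$, and using (3.3) again, proves density.

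Finally, let $w$ be critical and $\mathcal X\ni w_k\to w$. Then the elements $w_k+\sum_{j\in I_0}G_j'(w-w_k)\,w^j$ are critical and tend to $w$. $\square$

## 4. A necessary condition on the laminae

On $Z$ we define the continuous functions

$$c_i=B_ie\cdot e,\qquad s_i=B_ie\cdot e^\perp,\qquad V=\tfrac12\big(\bar L_{yy}e_z^2-\omega_n\partial_\tau\theta-\omega_\tau\partial_n\theta\big),$$

$$\alpha=\frac\theta{\langle1/c\rangle},\qquad\beta=\omega_\tau\Big\langle\frac sc\Big\rangle+\frac{\partial_\tau\theta}{2\theta}-\frac{\operatorname{div}\tau}2,\qquad q=\theta\omega_\tau^2\Big\langle\frac1c\Big\rangle-\frac{(\partial_\tau\theta)^2}{4\theta}\langle c\rangle+V.$$

The *Jacobi form* of a lamina arc $x:[0,T]\to Z$ is

$$I_x(v)=\int_0^T\big[\alpha\,(v'+\beta v)^2+q\,v^2\big]dt,\qquad v\in H_0^1(0,T), \tag{4.1}$$

with coefficients evaluated at $x(t)$. By Sturm's theory, it is nonnegative exactly when $(0,T)$ contains no point conjugate to $0$.

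The coefficients arise as follows. For $\xi,r\in\mathbb R$ and $R=re+\omega_\tau\xi e^\perp$, let

$$W_i(\xi,r)=\theta B_iR\cdot R+\xi\,\partial_\tau\theta\,B_ie\cdot R+V\xi^2.$$

Since $\det B_i=1$, completing the square gives

$$W_i=\theta c_i\Big[r+\Big(\frac{\omega_\tau s_i}{c_i}+\frac{\partial_\tau\theta}{2\theta}\Big)\xi\Big]^2+\Big[\frac{\theta\omega_\tau^2}{c_i}-\frac{c_i(\partial_\tau\theta)^2}{4\theta}+V\Big]\xi^2.$$

Minimizing over the pairs $(r_0,r_1)$ with average $r$, we find

$$W(\xi,r):=\min\,\langle W_i(\xi,r_i)\rangle=\alpha\big[r+(\beta+\tfrac12\operatorname{div}\tau)\xi\big]^2+q\xi^2. \tag{4.2}$$

The minimizers are linear in $(\xi,r)$, with coefficients continuous in $Z^\circ$.

**THEOREM 4.1.** *Assume (3.4), and suppose that (3.6) holds with $\mu\ge0$. Then $I_x(v)\ge\mu\int_0^Tv^2dt$ for every lamina arc in $Z^\circ$ and every $v\in H_0^1(0,T)$. In particular, under (3.4), all these forms are nonnegative at an $L^\infty$-local solution.*

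*Proof.* (i) *Oscillating variations.* Let $O'\subset Z^\circ$ be an open set carrying a first integral $\varsigma\in C^1(O')$, that is, $\partial_\tau\varsigma=0$ and $\partial_n\varsigma\ne0$. Take $\chi\in C_c^1(O')$, and let $r_0,r_1$ be the minimizers in (4.2) for $(\chi,\partial_\tau\chi)$. Put

$$S_i=r_ie+\omega_\tau\chi e^\perp,\qquad\phi=\big(e\cdot\langle BS\rangle-\omega_n\chi\big)/\partial_n\varsigma.$$

Choose $\phi_k\in C^1_c(O')$, supported in a fixed compact set, with $\phi_k\to\phi$ uniformly and $\|\nabla\phi_k\|_\infty=o(k)$. Define

$$\tilde U_k=\chi\cos(k\varsigma)\,e+k^{-1}\phi_k\sin(k\varsigma)\,e^\perp,\qquad\gamma_k=|b|^{-1}(r_0-r_1)\cos(k\varsigma).$$

Up to errors tending to zero uniformly, the vectors (3.2) equal $S_i\cos(k\varsigma)$, we have $\partial_\tau\tilde\eta_k=0$, and (3.8) holds.

Define $h_k$ by (3.7). Then $w_k=(h_k,\gamma_k)\in\mathcal X$, and (3.3) shows that its solution satisfies $U_k-\tilde U_k\to0$ in $H^1$. By (3.9) and the Riemann–Lebesgue lemma,

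$$w_k\rightharpoonup0\text{ in }\mathcal H,\qquad Q(w_k)\to\frac12\int W(\chi,\partial_\tau\chi)\,dx,\qquad\|U_k\|^2\to\frac12\int\chi^2dx.$$

Subtracting $\sum_{j\in I_0}(G_j'w_k)w^j$ makes $w_k$ critical and does not change these limits. Therefore

$$\int_{O'}\big[W(\chi,\partial_\tau\chi)-\mu\chi^2\big]dx\ge0. \tag{4.3}$$

(ii) *Concentration on one lamina.* Replace $\chi$ in (4.3) by $\varepsilon^{-1/2}\zeta(\varsigma/\varepsilon)\chi$, with $0\ne\zeta\in C_c^\infty(\mathbb R)$, and let $\varepsilon\to0$. The coarea formula gives

$$\int_{\{\varsigma=0\}}\big[W(\chi,\partial_\tau\chi)-\mu\chi^2\big]m\,dt\ge0,\qquad m=|\nabla\varsigma|^{-1}.$$

Along the lamina, Liouville's formula reads $m'=m\operatorname{div}\tau$. With $v=\sqrt m\,\chi$, the integrand becomes $\alpha(v'+\beta v)^2+(q-\mu)v^2$. An injective arc lies in a flow box, which carries a first integral. This proves the theorem for injective arcs.

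(iii) *Closed laminae.* A noninjective arc lies on a closed orbit, of length $T_0$, say. If the return map is not the identity near this orbit, the arc is a limit of injective arcs, and we pass to the limit.

Otherwise, a neighborhood of the orbit carries a first integral, and (ii) gives the inequality for $T_0$-periodic functions. Extend $v\in H_0^1(0,T)$ by zero, put $v_l=v(\cdot+lT_0)$, and apply that inequality to $\tilde v=(\sum_{l\in\mathbb Z}v_l^2)^{1/2}$. The Cauchy–Schwarz inequality gives $(\tilde v'+\beta\tilde v)^2\le\sum_l(v_l'+\beta v_l)^2$, and the result follows. $\square$

*Remark* 4.2. In step (i), $\|h_k\|\to\infty$ if $\chi\neq0$, while $Q(w_k)$ stays bounded. Thus $Q$ is never coercive in the $L^2$ norm of the volume fraction.

## 5. Sufficient conditions and the equivalence theorem

We now assume that $Z$ is the whole composite zone, in the following sense.

**(A3)** $E$ and $P$ are continuous on $\bar\Omega\setminus Z$, and $|d|\ge c\operatorname{dist}(\cdot,Z)$ a.e. for some $c>0$.

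By (2.3), $\bar u\in\{0,1\}$ a.e. outside $Z$; there we write $\bar A=\bar aI$. The sufficient conditions are

$$\exists\,\mu>0:\quad I_x(v)\ge\mu\int_0^Tv^2dt\quad\text{for all lamina arcs in }Z\text{ and all }v\in H_0^1(0,T), \tag{5.1}$$

$$Q(w)>0\quad\text{for all critical }w\in\mathcal H\setminus\{0\}. \tag{5.2}$$

We first turn (5.1) into a Riccati inequality.

**LEMMA 5.1.** *If (5.1) holds, there is $K\in C_c^\infty(O)$ such that*

$$W(1,r)+2Kr+\operatorname{div}(K\tau)\ge\mu/8\quad\text{on }Z,\text{ for all }r\in\mathbb R. \tag{5.3}$$

*Proof.* Extend $\tau|_Z$ to a compactly supported $C^1$ field on $\mathbb R^2$. Extend $\alpha,\beta,q$ to bounded continuous functions with $\inf\alpha>0$. Let $I^M$ be the form (4.1) along a trajectory of the extended field, with $q$ replaced by $q_M=q+M\min\{1,\operatorname{dist}(\cdot,Z)\}$.

For fixed $T$ and large $M$, we have $I^M(v)\ge\frac34\mu\int v^2$ on $H_0^1(0,T)$ along every trajectory. Otherwise, normalized counterexamples with $M\to\infty$ are bounded in $H^1$, and their initial points are bounded. In the limit we get a trajectory $x$ and a function $v$ with $\int v^2=1$ and $I^0(v)\le\frac34\mu$, such that $x(t)\in Z$ whenever $v(t)\ne0$. This contradicts (5.1), applied on the components of $\{v\neq0\}$.

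Next take $\sum\zeta_l^2=1$ on $\mathbb R$, where each $\zeta_l$ is supported in an interval of length $T$ and $\sum\zeta_l'^2\le C/T^2$. Then

$$\sum_lI^M(\zeta_lv)=I^M(v)+\int\alpha v^2\sum_l\zeta_l'^2\,dt.$$

Choosing first $T$ and then $M$ large, we obtain $I^M(v)\ge\frac\mu2\int v^2$ on $H_0^1(0,\infty)$. Thus $I^M(v)-\frac\mu4\int v^2$ is coercive on this space, uniformly in the initial point $x_0$.

Let $K_0(x_0)$ be the minimum of this last form over $v\in H^1(0,\infty)$ with $v(0)=1$. When the initial points converge, the coefficients converge pointwise and boundedly. By coercivity the minimizers converge in $H^1$, so $K_0$ is continuous.

For the minimizer $v$, the function $\pi=\alpha(v'+\beta v)$ satisfies $\pi'=\beta\pi+(q_M-\mu/4)v$. For small $t\geq 0$, the minimizer for $x(t)$ is $v(t+\cdot)/v(t)$. Integration by parts gives $K_0(x(t))=-\pi(t)/v(t)$, and hence

$$\partial_\tau K_0+q_M-2\beta K_0-K_0^2/\alpha=\mu/4.$$

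The minimum over $r$ of the left side of (5.3) is $\partial_\tau K+q-2\beta K-K^2/\alpha$. By (F3), a mollification of $K_0$, multiplied by $\rho$, satisfies (5.3). $\square$

The next lemma takes the place of the Legendre property. It allows the volume fractions to oscillate with finite amplitude.

**LEMMA 5.2.** *Assume (A3) and (5.1). Let $U_k\rightharpoonup U$ in $L^2(\Omega)^2$, strongly in $L^2(\Omega\setminus Z)^2$, where $U$ satisfies (H1). Let $0\le u_k\le1$, and let $R_k=(R_{0k},R_{1k})$ be such that $\int_O\langle|R_k|^2\rangle_{u_k}dx\le C$. Suppose that, in $O$,*

$$\partial_\tau U_k=\langle R_k\rangle_{u_k},\qquad e^\perp\cdot(R_{0k}-R_{1k})=0,\qquad\partial_n\eta_k+\omega_n\xi_k=e\cdot\langle BR_k\rangle_{u_k}, \tag{5.4}$$

*and that, in the sense of distributions in $O$,*

$$(u_k-\bar u)\xi_k^l\to0\quad(l=0,1,2),\qquad(u_k-\bar u)\xi_k^l\,\partial_\tau\eta_k\to0\quad(l=0,1). \tag{5.5}$$

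*Let $Q_k$ be the right side of (3.9), formed with $U_k$, $R_k$, and $\langle\cdot\rangle_{u_k}$. Then there is $w=(U,\gamma)\in\mathcal H$ such that, along a subsequence, $\langle BR_k\rangle_{u_k}\rightharpoonup\langle BR\rangle$ in $L^2(O)^2$ and*

$$\liminf Q_k\ge Q(w)+\frac\mu8\lim\|U_k-U\|^2. \tag{5.6}$$

*Proof.* (i) *Defect measures.* Put $u_{1k}=u_k$ and $u_{0k}=1-u_k$, and define $\bar u_i$ likewise. By (5.4), $\eta_k$ is bounded in $H^1(O)$, so $\eta_k\to\eta$ in $L^2(O)$. Let $\tilde\xi_k=\xi_k-\xi$. Along a subsequence, $u_{ik}R_{ik}\rightharpoonup Y_i$ in $L^2(O)^2$, and

$$\tilde\xi_k^2\rightharpoonup\nu,\qquad u_{ik}\tilde\xi_kR_{ik}\rightharpoonup\pi_i$$

as measures. Since $\tilde\xi_k\to0$ in $L^2(O\setminus Z)$, these measures are carried by $Z$, and $\nu(Z)=\lim\|U_k-U\|^2$. For the same reason, the limit of a product of $\tilde\xi_k$ with an $L^2$-bounded sequence can be tested with any bounded function whose restriction to $Z$ is continuous.

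The sequences $u_k-\bar u$, $(u_k-\bar u)\xi_k$, and $(u_k-\bar u)\partial_\tau\eta_k$ tend weakly to zero, the first in $L^\infty$ (weakly$^*$) and the others in $L^2$. Expanding $\tilde\xi_k$ and using (5.5), we get

$$u_{ik}\tilde\xi_k\rightharpoonup0\text{ in }L^2,\qquad u_{ik}\tilde\xi_k^2\rightharpoonup\bar u_i\nu,\qquad(u_k-\bar u)\tilde\xi_k\partial_\tau\eta_k\rightharpoonup0. \tag{5.7}$$

Also $\tilde\xi_k\partial_\tau\eta_k\rightharpoonup0$, because

$$\tilde\xi_k\partial_\tau(\eta_k-\eta)=\partial_\tau\big[\tilde\xi_k(\eta_k-\eta)\big]-(\eta_k-\eta)\partial_\tau\tilde\xi_k.$$

Now $e^\perp\cdot R_{ik}=\partial_\tau\eta_k+\omega_\tau\xi_k$ and $e\cdot\langle R_k\rangle_{u_k}=\partial_\tau\xi_k-\omega_\tau\eta_k$. It follows that

$$e^\perp\cdot Y_i=\bar u_i\,e^\perp\cdot\partial_\tau U,\qquad e^\perp\cdot\pi_i=\bar u_i\omega_\tau\nu, \tag{5.8}$$

and, with $K$ from Lemma 5.1,

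$$\int_Z2Ke\cdot d(\pi_0+\pi_1)=\lim\int_OK\,\partial_\tau(\tilde\xi_k^2)\,dx=-\int_Z\operatorname{div}(K\tau)\,d\nu. \tag{5.9}$$

(ii) *The convex term.* Take $S_i\in L^\infty(O)^2$ and $T_i\in C(Z)^2$, the latter extended by zero. Apply $B_iR\cdot R\ge2B_iR\cdot X-B_iX\cdot X$ with $X=S_i+\tilde\xi_kT_i$. For either weight $\vartheta=\theta$ or $\vartheta=\rho\theta$, (5.7) gives

$$\begin{aligned}\liminf\int_O\vartheta\langle BR_k\cdot R_k\rangle_{u_k}dx\ge{}&\sum_i\int_O\vartheta\,(2B_iY_i\cdot S_i-\bar u_iB_iS_i\cdot S_i)\,dx\\&+\sum_i\int_Z\theta\,(2B_iT_i\cdot d\pi_i-\bar u_iB_iT_i\cdot T_i\,d\nu).\end{aligned}$$

The left side is finite. By the Riesz representation theorem, $Y_i=\bar u_iR_i$ and $\pi_i=\bar u_i\Pi_i\nu$, where $R_i\in L^2(\bar u_idx)^2$ and $\Pi_i\in L^2(\bar u_i\nu)^2$. The supremum of the right side is

$$\int_O\vartheta\langle BR\cdot R\rangle dx+\int_Z\theta\langle B\Pi\cdot\Pi\rangle d\nu.$$

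By (5.8), $R_0-R_1=\gamma b$ in $Z^\circ$ for some $\gamma$, and $\Pi_i=r_ie+\omega_\tau e^\perp$ for some $r_i$. Outside $Z$, only one phase enters the averages. Passing to the limit in (5.4) shows that $w=(U,\gamma)\in\mathcal H$.

(iii) *The remaining terms.* We have

$$|U_k|^2\rightharpoonup|U|^2+\nu,\qquad z_k^2\rightharpoonup z^2+e_z^2\nu,\qquad\tilde\xi_k\partial_n\eta_k\rightharpoonup\big(e\cdot\langle B\Pi\rangle-\omega_n\big)\nu,$$

the last by (5.4). Together with (ii), this yields

$$\liminf Q_k\ge Q(w)+\int_Z\langle W_i(1,r_i)\rangle d\nu\ge Q(w)+\int_ZW(1,\langle r\rangle)\,d\nu.$$

By (5.9), $\int_Z[2K\langle r\rangle+\operatorname{div}(K\tau)]\,d\nu=0$. Adding this integral and using (5.3) proves (5.6). $\square$

To include designs that violate the constraints, we put

$$\mathcal M(u,A)=(J-\bar J)^++\sum_{1\le j\le N_e}|G_j|+\sum_{j>N_e}G_j^+.$$

**THEOREM 5.3.** *Let $(\bar u,\bar A)$ be an extremal satisfying (A1)–(A3), (5.1), and (5.2). Then there are $\varepsilon,C>0$ such that every design with $\|y-\bar y\|<\varepsilon$ satisfies*

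$$\|U\|^2+\|\partial_\tau U\|_{L^2(O)}^2+\|u-\bar u\|_{H^{-1}(\Omega)}^2\le C\,\mathcal M(u,A). \tag{5.10}$$

*Proof.* By (F1), (F2), and weak lower semicontinuity, it suffices to treat classical designs.

(i) *An energy estimate.* Let $\Sigma$ be the support of $1-\rho$ in $\bar\Omega$. For a positive function $\tilde\theta$, put $\mathcal I=\mathcal N+\tilde\theta\det\nabla U$ on $\Sigma$. Write $A=aI$ and $\Delta=a-\bar a$. Then

$$\mathcal N=\kappa(u-\bar u)-\Delta(E+\nabla z)\cdot P,\qquad\det\nabla U=(a\nabla z+\Delta E)\cdot\nabla z.$$

Completing the square, we find

$$\mathcal I=d\,(u-\bar u)-\frac{\Delta^2}a\Big(\frac{|P-\tilde\theta E|^2}{4\tilde\theta}-m_-\Big)+\tilde\theta a\Big|\nabla z-\frac{\Delta(P-\tilde\theta E)}{2\tilde\theta a}\Big|^2.$$

Choose $\tilde\theta$ smooth and uniformly close on $\Sigma$ to $(|P|+s)/(|E|+s)$, with $s>0$ small. The factor multiplying $\Delta^2/a$ is then as small as we wish, while $|d|$ is bounded below on $\Sigma$. Hence

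$$\mathcal I\ge c\,(|u-\bar u|+|\nabla U|^2),\qquad\mathcal I=\tilde\theta\bar a|\nabla z|^2\ \text{ where }u=\bar u. \tag{5.11}$$

Let $Q[u]$ be the right side of (3.9), formed with $R_0=R_1=\partial_\tau U$ and $\langle\cdot\rangle_u$. By (2.4), (2.5), and (2.8),

$$\mathcal L-\bar J=\int_O\rho\,d\,(u-\bar u)\,dx+Q[u]+\mathcal F[u]+o(\|z\|^2), \tag{5.12}$$

where

$$\mathcal F[u]=\int_\Sigma\big[(1-\rho)\mathcal I+z\,\nabla\big((1-\rho)\tilde\theta\big)\cdot(\sigma-\bar\sigma)\big]dx.$$

Define the energy

$$\mathcal E=\int_\Omega d\,(u-\bar u)\,dx+\int_O|\partial_\tau U|^2dx+\int_\Sigma|\nabla U|^2dx.$$

By (2.6) and (5.11), the three nonnegative integrals in (5.12) add up to at least $c\,\mathcal E$. By (2.6) again, $|\nabla\eta|\le C(|\partial_\tau U|+|U|)$ in $O$. So the other terms are bounded by $C\|U\|(\|U\|+\mathcal E^{1/2})$. Since $\mathcal L-\bar J\le C\mathcal M$, we obtain

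$$\mathcal E\le C(\mathcal M+\|U\|^2). \tag{5.13}$$

Furthermore, (2.6) gives

$$|b|(u-\bar u)=\partial_n\xi+F\ \text{ in }O,\qquad|F|\le C(|\partial_\tau U|+|U|), \tag{5.14}$$

while $\int_\Sigma|u-\bar u|^2dx\le C\mathcal E$. Thus $\|u-\bar u\|_{H^{-1}}^2\le C(\mathcal E+\|U\|^2)$.

It remains to show that $\|U\|^2\le C\mathcal M$. If this fails, there are classical designs $u_k$ such that

$$\|z_k\|\to0,\qquad\mathcal M_k<\delta_k^2/k,\qquad\delta_k=\|U_k\|. \tag{5.15}$$

(ii) *$U_k\to0$ uniformly.* By (F1), a subsequence converges weakly in $W^{1,p}$, and uniformly, to some $U^*=(0,\psi^*)$. We may assume that $u_k-\bar u\rightharpoonup h$ weakly$^*$.

By (2.4), the terms of (5.12) without a sign tend to zero. Therefore $\mathcal E_k\to0$. It follows that $h$ and $\nabla U^*$ vanish outside $Z$, and that $\partial_\tau U^*=0$ and $\partial_nU^*=hb$ in $O$. Thus $w^*=(U^*,0)\in\mathcal H$, and $Q(w^*)=0$ because $\det\nabla U^*=0$. Moreover, $G_j'w^*=\int\kappa_jh\,dx$ is the limit of the increments of $G_j$, so $w^*$ is critical. By (5.2), $U^*=0$.

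(iii) *The normalized sequence.* Put $\hat U_k=U_k/\delta_k$. Along a subsequence, $\hat U_k\rightharpoonup U$ in $L^2$. By (5.13), $\mathcal E_k\le C\delta_k^2$. Hence $\partial_\tau\hat U_k$ and $\nabla\hat\eta_k$ are bounded in $L^2(O)$, and $\nabla\hat U_k$ is bounded in $L^2$ outside every neighborhood of $Z$. By (A3),

$$\int_{\Omega\setminus Z}|u_k-\bar u|\,dx\le\big|\{0<\operatorname{dist}(\cdot,Z)<\delta_k\}\big|+C\mathcal E_k/\delta_k\le C\delta_k. \tag{5.16}$$

Outside $Z$, the equation $\nabla\hat\psi_k=(\bar a\nabla\hat z_k)^\perp$ therefore holds except on sets of vanishing measure, and it passes to the limit. It bounds $|\nabla U|$ by $C|\partial_\tau U|$ in $O\setminus Z$. Thus $U$ satisfies (H1).

(iv) *Strong convergence outside $Z$.* By (2.6) and (5.16), $X_k=\hat U_k-U$ is bounded in $W^{1,1}(\Omega\setminus Z)$. So it tends to zero in $L^1(\Omega\setminus Z)$. By (iii), it also tends to zero in $L^2$ away from $Z$.

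Let $B$ be a disc of small radius $r$ centered at $x_0\in\operatorname{supp}\rho$. The functions $\operatorname{div}(|X_k|^2\tau)$ are bounded in $L^1(O)$. Test them with the truncation of $(x-x_0)\cdot\tau(x_0)$ at $\pm r$, multiplied by a cutoff of fixed size on whose support $\tau\cdot\tau(x_0)\ge1/2$. This gives $\int_B|X_k|^2dx\le Cr$.

Cover $\operatorname{supp}\rho$ by such discs, with bounded overlap of their doubles. Apply the imbedding $W^{1,1}(\Omega\setminus Z)\subset L^2(\Omega\setminus Z)$ to $X_k$ times a cutoff for each disc. Then

$$\sum_B\|X_k\|_{L^2(B\setminus Z)}^2\le C\sqrt r\sum_B\|X_k\|_{L^2(B\setminus Z)}\le C\sqrt r\,\big(1+r^{-1}\|X_k\|_{L^1(\Omega\setminus Z)}\big).$$

Letting $k\to\infty$ and then $r\to0$, we get $\hat U_k\to U$ in $L^2(\Omega\setminus Z)$.

(v) *The cubic terms vanish.* We verify (5.5) for $\hat U_k$. By (5.14), $|b|(u_k-\bar u)=\delta_k(\partial_n\hat\xi_k+\hat F_k)$, with $\hat F_k$ bounded in $L^2(O)$. For Lipschitz $\zeta$ with compact support in $O$,

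$$\int\zeta|b|(u_k-\bar u)\hat\xi_k^l\,dx=\delta_k\int\Big[\zeta\hat\xi_k^l\hat F_k-\frac{\hat\xi_k^{l+1}}{l+1}\operatorname{div}(\zeta n)\Big]dx.$$

Using $\partial_n\hat\xi_k\,\partial_\tau\hat\eta_k=\partial_\tau\hat\xi_k\,\partial_n\hat\eta_k-\nabla\hat\xi_k\wedge\nabla\hat\eta_k$, we also get

$$\begin{aligned}\int\zeta|b|(u_k-\bar u)\hat\xi_k^l\,\partial_\tau\hat\eta_k\,dx=\delta_k\int\Big[&\zeta\hat\xi_k^l\big(\hat F_k\partial_\tau\hat\eta_k+\partial_\tau\hat\xi_k\,\partial_n\hat\eta_k\big)\\&+\frac{\hat\xi_k^{l+1}}{l+1}\nabla\zeta\wedge\nabla\hat\eta_k\Big]dx.\end{aligned}$$

For the exponents in (5.5), each integrand on the right is an $L^1$-bounded sequence multiplied by $\delta_k$ or by $\delta_k\hat\xi_k$. Both factors tend to zero uniformly, by (ii). This proves (5.5).

(vi) *Conclusion.* Lemma 5.2 applies with $R_{0k}=R_{1k}=\partial_\tau\hat U_k$. It gives $w=(U,\gamma)\in\mathcal H$ with

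$$\liminf\delta_k^{-2}Q[u_k]\ge Q(w)+\frac\mu8\,(1-\|U\|^2).$$

By (2.6), (3.10), and $\int_\Sigma|u_k-\bar u|\,dx\le C\delta_k^2$, the increments of $G_j$, divided by $\delta_k$, tend to $G_j'w$. Hence (5.15) shows that $w$ is critical.

Next, (5.11), (5.16), and weak lower semicontinuity give

$$\liminf\delta_k^{-2}\mathcal F[u_k]\ge\int_\Sigma\bar a\nabla z\cdot\nabla\big((1-\rho)\tilde\theta z\big)dx=0,$$

because $\operatorname{div}(\bar a\nabla z)=0$ in $\Omega\setminus Z$. Dividing (5.12) by $\delta_k^2$, we arrive at

$$0\ge Q(w)+\frac\mu8\,(1-\|U\|^2).$$

Both terms are nonnegative. So $\|U\|=1$ and $Q(w)=0$, which contradicts (5.2). $\square$

Theorem 4.1 concerns arcs in $Z^\circ$, whereas (5.1) concerns arcs in $Z$. Our last assumption links them.

**(A4)** If $x:[0,T]\to Z$ is a lamina arc, its restriction to any compact subinterval of $(0,T)$ is a uniform limit of lamina arcs in $Z^\circ$.

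This is automatic for arcs that meet $\partial Z$ only at their ends. It excludes a lamina squeezed between pure zones on its two sides.

**THEOREM 5.4.** *Let $(\bar u,\bar A)$ be an extremal satisfying (A1)–(A4) and (3.4). The following statements are equivalent.*

1. *There are $\mu,\varepsilon>0$ such that $J(u,A)\ge\bar J+\mu\big(\|U\|^2+\|u-\bar u\|_{H^{-1}(\Omega)}^2\big)$ for all feasible designs with $\|y-\bar y\|<\varepsilon$.*
2. *The growth condition (3.5), among uniformly close designs, holds for some $\mu,\varepsilon>0$.*
3. *The coercivity condition (3.6) holds for some $\mu>0$.*
4. *The Jacobi condition (5.1) and the positivity condition (5.2) hold.*

*Proof.* (1) $\Rightarrow$ (2) follows from (F1), and (2) $\Rightarrow$ (3) is Theorem 3.1.

(3) $\Rightarrow$ (4). Theorem 4.1 and (A4) give (5.1) for $v\in C_c^1(0,T)$, and hence for all $v$. By Proposition 3.2, $Q(w)>0$ for critical $w\in\mathcal H$ with $U\ne0$. If $U=0$ and $w\ne0$, then $Q(w)=\int_Z\theta\langle BR\cdot R\rangle dx>0$.

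(4) $\Rightarrow$ (1). Apply Theorem 5.3. For a feasible design, $\mathcal M=(J-\bar J)^+$. If this vanishes, (5.10) gives $u=\bar u$ and $U=0$, so $J=\bar J$. Otherwise, (5.10) is the required inequality. $\square$

Estimate (5.10) also bounds the loss incurred by replacing the composite with a mixture of finite perimeter.

**COROLLARY 5.5.** *Under the assumptions of Theorem 5.3, there is $c>0$ such that every classical design with $\|y-\bar y\|<\varepsilon$ satisfies $\mathcal M\ge c\,(1+\operatorname{Per})^{-2}$, where $\operatorname{Per}$ is the perimeter of $\{u=1\}$ in $\Omega$.*

*Proof.* Fix a disc $B\Subset Z^\circ$. For small $r$, the mollification $\bar u_r$ takes values in a fixed compact subset of $(0,1)$ on $B$. Hence

$$c\le\|u-u_r\|_{L^1(B)}+\|u_r-\bar u_r\|_{L^1(B)}\le r\operatorname{Per}+\,Cr^{-1}\|u-\bar u\|_{H^{-1}(\Omega)}.$$

Take $r$ to be a small multiple of $(1+\operatorname{Per})^{-1}$ and use (5.10). $\square$

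**EXAMPLE 5.6.** *Optimality depends on the length of the laminae.* Let $Z=[0,\ell]\times[0,1]\subset\Omega$. Let $\bar u$ be Lipschitz, with $0<\bar u<1$ in $Z^\circ$ and $\bar u=0$ elsewhere. Put $\bar A=\operatorname{diag}(a^+(\bar u),a^-(\bar u))$ and $\bar y=g=x_1$. Choose $\bar\varphi\in C_c^\infty(\Omega)$ equal to $\frac12\exp(2x_1)$ near $Z$. For $\Lambda\ge0$, take $N=0$ and

$$f=-\operatorname{div}(\bar A\nabla\bar y),\qquad L_0=-y\operatorname{div}(\bar A\nabla\bar\varphi)+\tfrac\Lambda2(y-x_1)^2.$$

Choose $\kappa_0$ so that $d=\operatorname{dist}(\cdot,Z)$. For every $\Lambda$, this is an extremal satisfying (A1)–(A4).

Near $Z$ we have $\tau=(1,0)$, $e=(0,1)$, $\omega=0$, and $\theta=\exp(2x_1)$. The laminae are horizontal, and with $\tilde v=\exp(x_1)v$,

$$I_x(v)=\int\Big(\frac{(\tilde v')^2}{a^+(\bar u)}-\frac{\tilde v^2}{a^-(\bar u)}\Big)dx_1.$$

Suppose that $\bar u$ equals a constant $u_*$ on a horizontal segment in $Z^\circ$ longer than $\pi\sqrt{a^-(u_*)/a^+(u_*)}$. By Theorem 4.1, the extremal is not even an $L^\infty$-local solution, however large the tracking weight $\Lambda$ is.

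If instead $\ell<\pi\sqrt{a_0/a_1}$, then (5.1) holds. We claim that (5.2) holds for all large $\Lambda$, so that Theorem 5.3 applies. Write $Q=Q^0+\frac\Lambda2\|z\|^2$. If the claim fails, there are $\Lambda_k\to\infty$ and $w_k\in\mathcal H$ with $\|U_k\|=1$ and

$$Q^0(w_k)+\tfrac12\Lambda_k\|z_k\|^2\le0.$$

Formula (3.9) and Caccioppoli's inequality away from $Z$ bound $w_k$ in $\mathcal H$. Hence $z_k\to0$. Lemma 5.2, with $u_k=\bar u$, gives a limit $w$ such that $z=0$ and

$$Q^0(w)+\frac\mu8(1-\|U\|^2)\le0.$$

Here $\eta=-z=0$, so $Q^0(w)=\int_O\rho\theta\langle BR\cdot R\rangle dx$. Thus $\|U\|=1$ and $\partial_1\psi=0$ near $Z$, while (H1) gives $\nabla\psi=0$ outside $Z$. So $\psi$ is constant and $U=0$, a contradiction.

## REFERENCES

[1] G. ALLAIRE, *Shape Optimization by the Homogenization Method*, Springer, New York, 2002.

[2] U. ASSMANN AND A. RÖSCH, *Identification of an unknown parameter function in the main part of an elliptic partial differential equation*, Z. Anal. Anwend., 32 (2013), pp. 163–178.

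[3] T. BAYEN, J. F. BONNANS, AND F. J. SILVA, *Characterization of local quadratic growth for strong minima in the optimal control of semi-linear elliptic equations*, Trans. Amer. Math. Soc., 366 (2014), pp. 2063–2087.

[4] J. CASADO-DÍAZ, *Optimal Design of Multi-Phase Materials*, Springer, Cham, 2022.

[5] E. CASAS AND M. MATEOS, *Second order optimality conditions for semilinear elliptic control problems with finitely many state constraints*, SIAM J. Control Optim., 40 (2002), pp. 1431–1454.

[6] R. L. DEWAR AND A. H. GLASSER, *Ballooning mode spectrum in general toroidal systems*, Phys. Fluids, 26 (1983), pp. 3038–3052.

[7] A. V. DMITRUK, *Quadratic conditions for a Pontryagin minimum in an optimal control problem linear in the control. I*, Math. USSR-Izv., 28 (1987), pp. 275–303.

[8] K. O. FRIEDRICHS, *The identity of weak and strong extensions of differential operators*, Trans. Amer. Math. Soc., 55 (1944), pp. 132–151.

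[9] B. S. GOH, *Necessary conditions for singular extremals involving multiple control variables*, SIAM J. Control, 4 (1966), pp. 716–731.

[10] Y. GRABOVSKY AND T. MENGESHA, *Sufficient conditions for strong local minima: The case of $C^1$ extremals*, Trans. Amer. Math. Soc., 361 (2009), pp. 1495–1541.

[11] K. GRÖGER, *A $W^{1,p}$-estimate for solutions to mixed boundary value problems for second order elliptic differential equations*, Math. Ann., 283 (1989), pp. 679–687.

[12] R. V. KOHN AND G. STRANG, *Optimal design and relaxation of variational problems, I–III*, Comm. Pure Appl. Math., 39 (1986), pp. 113–137, 139–182, 353–377.

[13] P.-L. LIONS, *The concentration-compactness principle in the calculus of variations. The limit case, Part 1*, Rev. Mat. Iberoamericana, 1 (1985), pp. 145–201.

[14] H. LOU AND J. YONG, *Second-order necessary conditions for optimal control of semilinear elliptic equations with leading term containing controls*, Math. Control Relat. Fields, 8 (2018), pp. 57–88; arXiv:1703.08649.

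[15] F. MURAT AND L. TARTAR, *Calculus of variations and homogenization*, in Topics in the Mathematical Modelling of Composite Materials, Birkhäuser, Boston, 1997, pp. 139–173.

[16] P. PEDREGAL, *Constrained quasiconvexification of the square of the gradient of the state in optimal design*, Quart. Appl. Math., 62 (2004), pp. 459–470.

[17] L. TARTAR, *An introduction to the homogenization method in optimal design*, in Optimal Shape Design, Lecture Notes in Math. 1740, Springer, Berlin, 2000, pp. 47–156.
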